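# What Does Lookahead Cost in Predictive Inverse Dynamics?

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive inverse dynamics model (PIDM) imitates an expert by predicting the state $k$ steps ahead and passing it to an inverse dynamics model (IDM). Schäfer et al. (2026) showed that, on independent samples, PIDM is at least as sample efficient as behavior cloning (BC). They expected the same on trajectories, and argued that action-free demonstrations widen the advantage. We determine how far these claims extend.

On trajectories, even with an exact state predictor, PIDM can need $(1+\sqrt k)^2/4$ times as many samples as BC, and asymptotically it never needs more. With an exact IDM, the same constant is the worst-case number of action-free transitions needed to replace one labeled transition given to BC. Finally, given an exact IDM, $M$ candidate predictors, $n$ labeled demonstrations and $N$ action-free demonstrations, the minimax rollout error is

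$$\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log M}{n+N/k}}\Big\}\Big).$$

This last lower bound holds for every learner, allows policies with memory, and measures only the final state.

## 1. Introduction

Offline imitation learning turns recorded demonstrations into a policy. BC fits the expert's action directly to the current state. A PIDM instead combines a predictor of the state $k$ steps ahead with an IDM that chooses an action from the current and predicted states. The future state can make the action easier to infer, and the predictor can be trained without action labels.

Schäfer et al. (2026) gave a statistical account of these benefits. They proved that the ratio $R$ of the IDM's Fisher information to that of BC is at least one. For independent samples and equal biases, they deduced that PIDM is at least as sample efficient as BC (their Lemma 1 and Corollary 2). Their Appendix B.2 argues informally that this should carry over to Markov trajectories. The guarantee does not weaken as $k$ grows.

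On a trajectory, however, each transition belongs to $k$ different windows $(s_t,s_{t+k})$. Can the resulting errors accumulate enough to cancel the gain? If so, can a better learning algorithm avoid the loss?

First, we find the exact guarantee for IDM training on trajectories. The expected extension holds for $k=1$ and fails for every $k\ge2$. A ratio $R>1$ guarantees that PIDM matches BC if and only if $R\ge k$. The largest possible loss is

$$\kappa_k\triangleq\frac{(1+\sqrt k)^2}{4},$$

and a stable deterministic linear system attains it.

Second, we give the learner the exact IDM and ask how much action-free data reveal about the policy. The worst-case information ratio is again $\kappa_k$.

Third, we show that a factor of order $k$ remains in finite samples and in closed loop, for every algorithm. In the minimax sense, $k$ action-free demonstrations are worth one labeled demonstration, up to universal constants.

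## 2. Related Work

**PIDMs.** The closest work is Schäfer et al. (2026), whose parameterization we use. Morin et al. (2026) study one-step IDMs on independent transitions and attribute their advantage to lower complexity and stochasticity. Yu (2026) shows that predicting a future and then decoding an action reproduces the behavior policy at the population level. Jiang et al. (2026) find empirically that videos can replace most labeled demonstrations. We add tight bounds on the dependence on lookahead.

**BC and trajectory modeling.** Foster et al. (2024) prove that log-loss BC over $M$ policies has squared trajectory Hellinger error $O(\log M/n)$, independent of the horizon. The labeled half of our upper bound is their rate. Our lower bound shows that it has no lookahead-free counterpart for action-free data. The construction uses the fact that conditioning on an outcome mixes the effects of actions and chance, which Paster et al. (2022) emphasized for return-conditioned policies. Here the population policy is exact, and the damage is statistical.

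**Overlapping windows.** It is classical that overlapping observations inflate variance (Hansen & Hodrick, 1980). Richer composite likelihoods need not be more efficient (Xu et al., 2016), and pseudo-likelihood can be inefficient in Markov chains (Hjort & Varin, 2008). Somalwar et al. (2026) show that one-step forward models are more efficient than multi-step ones in well-specified linear systems. In our comparison each IDM term is more informative than the corresponding BC term, and we find the exact tradeoff between this gain and the overlap.

**Techniques.** We use martingale approximation (Gordin, 1969), the reflection argument for Buzano's (1974) inequality, exponential moments of likelihood ratios (Zhang, 2006), and Assouad's method (Tsybakov, 2009). Lemma 2 is an elementary bound of the type proved by Kabanov et al. (1986).

## 3. Preliminaries

**Problem setting.** A Markov expert $\pi^\star$ acts in an MDP whose dynamics are unknown to the learner. Fix a lookahead $k\ge1$. Under the expert, let $p^\star(\cdot\mid s)$ be the law of $s_{t+k}$ given $s_t=s$. Let $q^\star(\cdot\mid s,s')$ be the law of $a_t$ given $s_t=s$ and $s_{t+k}=s'$.

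**BC** maximizes $\sum_t\log\pi(a_t\mid s_t)$ over a class of policies.

**PIDM** fits a predictor by maximizing $\sum_t\log p(s_{t+k}\mid s_t)$, and an IDM by maximizing $\sum_t\log q(a_t\mid s_t,s_{t+k})$. It samples a new future at every step, so it executes

$$\pi_{p,q}(a\mid s)\triangleq\int q(a\mid s,s')\,p(ds'\mid s).$$

In particular, $\pi_{p^\star,q^\star}=\pi^\star$.

**Notation.** We write $\|X\|$ for the $L^2$ norm under the expert and $|v|$ for the Euclidean norm. Total variation distance is $\mathrm{TV}$, and $D_{\rm H}^2(P,Q)\triangleq1-\sum_x\sqrt{P(x)Q(x)}$. Logarithms are natural unless a base is shown.

## 4. Theoretical Analysis

Each result gives PIDM one of its two components for free. Section 4.1 assumes an exact predictor, and Sections 4.2 and 4.3 assume an exact IDM. Proofs are in Appendix A.

In Sections 4.1 and 4.2, the expert's process $(s_t,a_t)_{t\in\mathbb Z}$ is stationary and ergodic. Parameters are scalar, as in Schäfer et al. (2026).

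### 4.1 Sample Efficiency on Trajectories

Let $q_\xi$ be a family of IDMs with $q_{\xi^\star}=q^\star$, and let BC use the family $\pi_\xi\triangleq\pi_{p^\star,q_\xi}$. This is the shared parameterization of Schäfer et al. (2026, Assumption 4). Define the scores at $\xi^\star$,

$$g_t\triangleq\partial_\xi\log q_\xi(a_t\mid s_t,s_{t+k}),\qquad u_t\triangleq\partial_\xi\log\pi_\xi(a_t\mid s_t),$$

and put $F_{\rm idm}\triangleq\|g_t\|^2$, $F_{\rm bc}\triangleq\|u_t\|^2$ and $R\triangleq F_{\rm idm}/F_{\rm bc}$.

**Assumption 1 (Regularity).** The densities have a common support, are differentiable at $\xi^\star$, and can be differentiated under the integral sign. Both informations are finite and positive. The maximum likelihood estimators from $m$ consecutive time steps have the usual expansions

$$\sqrt m(\widehat\xi_{\rm idm}-\xi^\star)=\frac{\sum_{t=1}^m g_t}{\sqrt m\,F_{\rm idm}}+o_P(1),\qquad \sqrt m(\widehat\xi_{\rm bc}-\xi^\star)=\frac{\sum_{t=1}^m u_t}{\sqrt m\,F_{\rm bc}}+o_P(1).$$

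Both expressions have centered normal limits, as the proof shows. Let $\eta\in(0,\infty]$ be the variance of the BC limit divided by that of the IDM limit. This is the asymptotic ratio of the sample sizes needed for equal accuracy, so $\eta>1$ favors PIDM. Both methods execute a policy $\pi_{\widehat\xi}$, so comparing their parameters also compares their policies. Independent triples would give $\eta=R$.

**Theorem 1.** *Under Assumption 1, $R\ge1$ and*

$$\eta\ \ge\ \Phi_k(R)\triangleq\begin{cases}\dfrac{R^2}{\big(1+\sqrt{(k-1)(R-1)}\big)^2},&1\le R\le k,\\[3mm] R/k,&R\ge k.\end{cases}$$

*For $k=1$, equality always holds. For $k\ge2$, the whole curve is sharp:*

1. *For each $R\in[1,k)$, equality holds in a stable deterministic linear system of dimension $k-1$ with a Gaussian expert.*
2. *For each $R\ge k$, there is a sequence of stable linear Gaussian systems whose Fisher ratios tend to $R$ and whose efficiencies tend to $R/k$.*

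**Corollary 1.** *Under Assumption 1, the minimum possible value of $\eta$ is $1/\kappa_k$. A given Fisher ratio $R$ guarantees $\eta\ge1$ if and only if $R=1$ or $R\ge k$.*

The guarantee is not monotone in $R$. A future state that adds no information does no harm, and neither does one that multiplies the information by at least $k$. Every amount in between can make PIDM worse than BC.

### 4.2 Information in Action-Free Data

Theorem 1 concerns a particular training objective. We next consider a limitation of the data themselves.

Take a family of MDP–expert pairs indexed by $\theta$, with true value $\theta^\star$. Let $\pi_\theta$ be the expert and $K_\theta(\cdot\mid s)$ the induced law of the next state.

**Assumption 2 (Exact IDM).** All pairs have the same $k$-step IDM $q$. Each $K_\theta(\cdot\mid s)$ has a density with respect to $K_{\theta^\star}(\cdot\mid s)$. This density is differentiable at $\theta^\star$ with a square-integrable score, and differentiation under the integral sign is permitted.

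Let $F_{\rm free}$ be the Fisher information of $K_\theta(s_{t+1}\mid s_t)$, and let $F_{\rm bc}$ be that of $\pi_\theta(a_t\mid s_t)$.

**Theorem 2.** *Under Assumption 2,*

$$F_{\rm bc}\le\kappa_k F_{\rm free}.$$

*For every $k$, the constant is optimal, already among stable linear Gaussian systems.*

Conditionally on the initial state, $N$ action-free transitions carry expected information $NF_{\rm free}$. The Cramér–Rao bound therefore gives variance at least $1/(NF_{\rm free})$ for every conditionally unbiased estimator. BC with $n$ labels has asymptotic variance $1/(nF_{\rm bc})$. Matching it can thus require a ratio $N/n$ arbitrarily close to $\kappa_k$, even if the estimator uses the entire state sequence.

### 4.3 Rollout Error

We now drop asymptotics and unbiasedness. Consider finite state and action spaces and episodes $s_1,a_1,\dots,a_H,s_{H+1}$. States include their time index, and we set $s_t=s_{H+1}$ for $t>H+1$.

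A *problem* specifies the spaces, the horizon, an IDM $q$, and a class $\mathcal P$ of at most $M$ predictors. The learner knows all of these. An *instance* of the problem is an MDP–expert pair satisfying the following condition.

**Assumption 3 (Realizability).** For some $p^\star\in\mathcal P$, all $t\le H$, and all states $s$ that the expert can reach at time $t$,

$$\Pr(s_{t+k}=s',\,a_t=a\mid s_t=s)=p^\star(s'\mid s)\,q(a\mid s,s').$$

The learner receives $n$ labeled and $N$ action-free demonstrations, all independent. It returns any policy $\widehat\pi$, possibly randomized and history-dependent.

Let $L_{\rm traj}$ be the total variation distance between the trajectory laws of $\widehat\pi$ and $\pi^\star$ in the true MDP. Let $L_{\rm final}\le L_{\rm traj}$ be the distance between their final-state laws. Equivalently, $L_{\rm final}$ is the largest loss in success probability over all goal sets.

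**Theorem 3.** *Let $k\ge1$, $M\ge2$ and $n+N\ge1$, and define*

$$\rho\triangleq\min\Big\{1,\sqrt{\frac{\log M}{n+N/k}}\Big\}.$$

1. *For every problem, some learner achieves $\mathbb E L_{\rm traj}\le40\rho$ on every instance. It returns $\pi_{p,q}$ for some $p\in\mathcal P$.*
2. *There is a problem on which every learner has $\mathbb E L_{\rm final}\ge\rho/1500$ for some instance. It has two actions, horizon $2k-1$, and at most $(k+2)\log_2M$ states per time step.*

The upper bound uses BC over $\{\pi_{p,q}:p\in\mathcal P\}$ when $n\ge N/k$, and ordinary PIDM training otherwise. In the worst case, no other use of the two datasets improves on this by more than a constant. With action-free data alone, the sample complexity at small error $\varepsilon$ is $\Theta(k\log M/\varepsilon^2)$, and the upper bound does not depend on $H$.

## 5. Examples

We describe the two main constructions. The numbers below come from closed-form expressions, not from simulation.

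### 5.1 A Linear System

Fix $k\ge2$ and $r\in[0,1)$. The expert plays independent actions $a_t\sim\mathcal N(0,1)$ in the system

$$x_{t+1}=a_t-r\,(x_t+\dots+x_{t-k+2}),\qquad s_t=(x_t,\dots,x_{t-k+2}).\tag{1}$$

Both learners fit only an intercept. BC averages the actions, while the IDM averages its residuals, which turn out to be

$$e_t=\frac{a_t+r(a_{t+1}+\dots+a_{t+k-1})}{1+(k-1)r^2}.\tag{2}$$

For $r>0$, each residual has smaller variance than an action. However, each action appears with the same sign in $k$ residuals. The worst case is $r=1/(1+\sqrt k)$.

| Lookahead $k$ | 2 | 6 | 11 | 26 |
|---|---|---|---|---|
| Efficiency on independent triples, $R$ | 1.17 | 1.42 | 1.54 | 1.67 |
| Efficiency on a trajectory, $\eta$ | 0.69 | 0.34 | 0.21 | 0.11 |
| PIDM samples per BC sample, $\kappa_k$ | 1.46 | 2.97 | 4.66 | 9.30 |

*Table 1. In system (1), PIDM beats BC on independent triples and loses on a trajectory.*

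### 5.2 A Delayed Alarm

Let $H=2k-1$ and $\lambda=1/(2k)$. For a parameter $\zeta\in[0,\lambda]$, define $\alpha$ and $\nu$ by

$$2\alpha=\lambda+(1-\lambda)\zeta,\qquad(1-\alpha)(1-\nu)=1-\lambda.\tag{3}$$

Both lie in $[0,\lambda]$. The actions are $0$ and $1$. Besides the time, the state records a mode: *clear*, *lit at step $j$* for some $j\le k$, or *alarm*. Episodes start clear, and the mode changes only as follows.

- In a clear state at step $t\le k$, action $1$ lights a fuse. Action $0$ lights it with probability $\nu$.
- A fuse lit at step $j$ puts the state at time $j+k$ in alarm.
- At step $k$, an independent shock occurs with probability $\zeta$. It puts the state at time $k+1$ in alarm, whatever the current mode.
- Alarm is absorbing and does not record its cause.

The expert plays $1$ with probability $\alpha$ in clear states at steps $t\le k$, and plays $0$ elsewhere.

By (3), the expert's fuse lights at rate $\lambda$ for every $\zeta$. Action-free data therefore reveal $\zeta$ only through shocks, which occur in an $O(1/k)$ fraction of episodes. The IDM does not depend on $\zeta$ either: in a clear state at step $t\le k$, it plays $1$ with probability $1/2$ if an alarm is predicted, and plays $0$ otherwise. An error in the estimated shock probability thus changes the action at each of $k$ steps.

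Feedback cannot repair this error. During those steps the agent sees nothing informative until the fuse is lit, and by then the outcome is fixed.

## 6. Conclusion

The sample efficiency guarantee of Schäfer et al. (2026) extends to trajectories exactly as far as $\eta\ge\Phi_k(R)$. Action-free data carry a matching cost of order $k$, which no learner can avoid in the worst case. Both costs disappear at $k=1$, the lookahead with which that work evaluates its policies, so our results do not conflict with its experiments.

Our bounds are worst-case statements, and the constructions use stochastic experts. Theorems 1 and 2 concern scalar parameters and first-order efficiency. The lower bounds in Theorems 2 and 3 rely on unknown dynamics, and Theorem 3 takes the worst goal set for the returned policy. Its construction also uses order $k$ modes to store the fuse. We leave open the exact cost of lookahead when the number of states is much smaller than $k$.

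## References

- Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12.
- Buzano, M. L. (1974). Generalizzazione della diseguaglianza di Cauchy–Schwarz. *Rend. Sem. Mat. Univ. Politec. Torino* 31.
- Foster, D. J., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Gordin, M. I. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188.
- Hansen, L. P., and Hodrick, R. J. (1980). Forward exchange rates as optimal predictors of future spot rates. *J. Political Economy* 88.
- Hjort, N. L., and Varin, C. (2008). ML, PL, QL in Markov chain models. *Scand. J. Statist.* 35. arXiv:2604.20978.
- Jiang, J., Mai, Z., Zhu, H., Yao, Y., and Zhu, Z. (2026). World action models are strong semi-supervised imitation learners. arXiv:2612.02020.
- Kabanov, Yu. M., Liptser, R. Sh., and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71.
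- Morin, S., Byeon, M., Jolicoeur-Martineau, A., and Lachapelle, S. (2026). On the sample efficiency of inverse dynamics models for semi-supervised imitation learning. arXiv:2602.02762.
- Paster, K., McIlraith, S., and Ba, J. (2022). You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *NeurIPS*.
- Schäfer, L., et al. (2026). When does predictive inverse dynamics outperform behavior cloning? *ICML*. arXiv:2601.21718.
- Somalwar, A., Lee, B. D., Pappas, G. J., and Matni, N. (2026). Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xu, X., Reid, N., and Xu, L. (2016). Note on information bias and efficiency of composite likelihood. arXiv:1612.06967.
- Yu, Y. (2026). On the capability separation between world-model policy learning and imitated world-action models. arXiv:2608.22197.
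- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

## A. Proofs

### A.1 Notation

Let $\mathcal F_t$ be generated by the states up to time $t$ and the actions before time $t$. Define

$$P_tX\triangleq\mathbb E[X\mid\mathcal F_{t+1}]-\mathbb E[X\mid\mathcal F_t].$$

These are mutually orthogonal projections in $L^2$.

We use the martingale central limit theorem (Billingsley, 1961): if $D_t$ is a stationary, ergodic, square-integrable martingale difference sequence, then $m^{-1/2}\sum_{t=1}^mD_t$ converges in law to $\mathcal N(0,\|D_0\|^2)$.

### A.2 Proof of Theorem 1: The Bound

Differentiating the identities $\int q_\xi\,da=1$ and $\pi_\xi=\int q_\xi\,dp^\star$ gives

$$\mathbb E[g_t\mid s_t,s_{t+k}]=0,\qquad u_t=\mathbb E[g_t\mid s_t,a_t].$$

The second identity, which also appears in Schäfer et al. (2026), implies $R\ge1$. By the Markov property, $\mathbb E[g_t\mid\mathcal F_t]=\mathbb E[u_t\mid\mathcal F_t]=0$. Thus $u_t$ is a martingale difference sequence, and the BC limit has variance $1/F_{\rm bc}$.

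Since $g_t$ is $\mathcal F_{t+k}$-measurable, $g_t=\sum_{j=0}^{k-1}P_{t+j}g_t$. Put $\sigma_j=\|P_{t+j}g_t\|$, which does not depend on $t$. Orthogonality and the identity $u_t=\mathbb E[P_tg_t\mid s_t,a_t]$ give

$$\sum_{j=0}^{k-1}\sigma_j^2=F_{\rm idm},\qquad\sigma_0^2\ge F_{\rm bc}.\tag{4}$$

Let $D_t=\sum_{j=0}^{k-1}P_tg_{t-j}$. This is a stationary ergodic martingale difference sequence. The sums $\sum_{t=1}^mg_t$ and $\sum_{t=1}^mD_t$ differ by at most $k^2$ boundary terms, each of norm at most $\sqrt{F_{\rm idm}}$. The IDM limit therefore has variance $\|D_0\|^2/F_{\rm idm}^2$, so

$$\eta=R\,F_{\rm idm}/\|D_0\|^2.$$

If $k=1$, then $D_t=g_t$ and $\eta=R$. Otherwise, let $w=\sigma_0^2/F_{\rm idm}$, so that $w\ge1/R$ by (4). The triangle and Cauchy–Schwarz inequalities give

$$\frac{\|D_0\|}{\sqrt{F_{\rm idm}}}\le\frac{\sum_j\sigma_j}{\sqrt{F_{\rm idm}}}\le\psi(w)\triangleq\sqrt w+\sqrt{(k-1)(1-w)}.$$

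The function $\psi$ is concave, with maximum $\sqrt k$ at $w=1/k$. Hence $\eta\ge R/k$ always. If $R\le k$, then $w\ge1/R\ge1/k$, so $\psi(w)\le\psi(1/R)$. In that case $\eta\ge R/\psi(1/R)^2=\Phi_k(R)$. ∎

### A.3 Proof of Theorem 1: Sharpness

**Intercept models.** Consider a stable centered linear Gaussian system whose expert plays independent $\mathcal N(0,1)$ actions. Let

$$f^\star(s_t,s_{t+k})=\mathbb E[a_t\mid s_t,s_{t+k}],\qquad e_t=a_t-f^\star(s_t,s_{t+k}).$$

The residual $e_t$ is Gaussian and independent of the two states. Suppose its variance $\sigma^2$ is positive, and take $q_\xi=\mathcal N(f^\star+\xi,\sigma^2)$ with $\xi^\star=0$.

Then $\pi_\xi=\mathcal N(\xi,1)$. The two estimators are the sample means of $a_t$ and $e_t$, so Assumption 1 holds with no remainder, and

$$R=\frac1{\sigma^2},\qquad\frac1\eta=\lim_{m\to\infty}\frac1m\operatorname{Var}\Big(\sum_{t=1}^me_t\Big).\tag{5}$$

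If $e_t$ is a finite moving average of independent standard Gaussian vectors, the limit is the squared norm of the sum of its coefficient vectors.

**The case $1\le R<k$.** Use system (1) with $r=\sqrt{(R-1)/(k-1)}$. Its characteristic polynomial $\chi(z)=z^{k-1}+r(z^{k-2}+\dots+1)$ satisfies

$$(z-1)\chi(z)=z^k-(1-r)z^{k-1}-r.$$

A root with $|z|\ge1$ would give $1=(1-r)z^{-1}+rz^{-k}$. Since $1$ is an extreme point of the unit disc and $r<1$, this forces $z=1$. But $\chi(1)>0$, so the system is stable.

The vector $A_t=(a_t,\dots,a_{t+k-1})$ is standard Gaussian and independent of $s_t$. Given $s_t$, it is in affine bijection with $(x_{t+1},\dots,x_{t+k})$. The state $s_{t+k}$ lists all of these coordinates except $x_{t+1}$.

By (1), varying $x_{t+1}$ with the other coordinates fixed moves $A_t$ along $\beta=(1,r,\dots,r)$. Given $s_t$, observing $s_{t+k}$ is therefore equivalent to observing the projection of $A_t$ onto $\beta^\perp$. It follows that $e_t=\langle\beta,A_t\rangle/|\beta|^2$, which is (2).

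By (5), the Fisher ratio is $|\beta|^2=R$, and

$$\eta=\frac{R^2}{(1+(k-1)r)^2}=\Phi_k(R).$$

For the remaining case, we use a system whose future state reveals essentially one prescribed linear combination of the inputs.

**Lemma 1 (Delay line).** *Let $v_t\in\mathbb R^\ell$ and $c_t\in\mathbb R$ be independent standard Gaussians. Let $b=(b_0,\dots,b_{k-1})\in(\mathbb R^\ell)^k$ be a unit vector. For $\tau>0$, define $s_t=(z_t^0,\dots,z_t^k)$ by*

$$z^0_{t+1}=\tau c_{t+1},\qquad z^{j+1}_{t+1}=z_t^j+\langle b_j,v_t\rangle\quad(0\le j<k).$$

*This system is stable. Write $V_t=(v_t,\dots,v_{t+k-1})$, and let $\mathbf e$ be the first coordinate vector. Then $\mathbb E[\langle\mathbf e,V_t\rangle\mid s_t,s_{t+k}]$ is a linear form in $(V_t,c_{t+1},\dots,c_{t+k})$. As $\tau\to\infty$, its coefficients converge to those of $\langle\mathbf e,b\rangle\langle b,V_t\rangle$.*

*Proof.* The state matrix is nilpotent, which gives stability. Given $s_t$, observing $s_{t+k}$ is equivalent to observing

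$$Y_0=z^k_{t+k}-z_t^0=\langle b,V_t\rangle,\qquad Y_i=\frac{z^{k-i}_{t+k}}{\tau}=c_{t+i}+\frac{l_i(V_t)}\tau\quad(1\le i\le k),$$

where the linear forms $l_i$ do not depend on $\tau$. The vector $(V_t,Y_0,\dots,Y_k)$ is independent of $s_t$. The conditional expectation is thus the orthogonal projection onto the span of the $Y_i$.

As $\tau\to\infty$, these variables converge to the orthonormal family $\langle b,V_t\rangle,c_{t+1},\dots,c_{t+k}$. The projection converges to the projection onto that family, which is the stated form. ∎

**The case $R\ge k$.** Apply Lemma 1 with $\ell=2$. The first coordinate of $v_t$ is the action and the second is process noise. Choose a unit vector $\omega\in\mathbb R^2$ with first coordinate $\sqrt{k/R}$, and set

$$\beta=\frac{(\omega,\dots,\omega)}{\sqrt k},\qquad b=\frac{\mathbf e-R^{-1/2}\beta}{\sqrt{1-1/R}}.$$

Since $\langle\mathbf e,\beta\rangle=R^{-1/2}$, the vector $b$ has unit norm and $\mathbf e-\langle\mathbf e,b\rangle b=R^{-1/2}\beta$. The coefficients of $e_t$ therefore converge to those of $R^{-1/2}\langle\beta,V_t\rangle$. By (5), the Fisher ratio tends to $R$ and $1/\eta$ tends to $k/R$. ∎

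### A.4 Proof of Corollary 1

For $1\le R\le k$, write $1/R=\cos^2\varphi$ with $\varphi\in[0,\pi/2)$. Then

$$\Phi_k(R)^{-1/2}=\frac{1+\cos2\varphi+\sqrt{k-1}\,\sin2\varphi}{2}\le\frac{1+\sqrt k}2.$$

For $R\ge k$, we have $\Phi_k(R)\ge1$. Hence $\eta\ge1/\kappa_k$.

For $k\ge2$, system (1) with $r=1/(1+\sqrt k)$ attains this value, because

$$\frac{1+(k-1)r}{1+(k-1)r^2}=\frac{1+\sqrt k}{2}.\tag{6}$$

For $k=1$, any model with $R=1$ attains it, such as the intercept model with a constant state.

Finally, $\Phi_k(1)=1$. For $1<R<k$ we have $R-1<\sqrt{(k-1)(R-1)}$, so $\Phi_k(R)<1$, and Theorem 1 shows that this value is attained. ∎

### A.5 Proof of Theorem 2

**The bound.** Let $d_t$ be the score of $K_\theta(s_{t+1}\mid s_t)$ and $u_t$ the score of $\pi_\theta(a_t\mid s_t)$. Put $S=\sum_{j=0}^{k-1}d_{t+j}$, and let $\Pi=\mathbb E[\,\cdot\mid s_t,s_{t+k}]$.

The likelihood ratio of $s_{t+k}$ given $s_t$ is obtained by applying $\Pi$ to the likelihood ratio of the $k$-step state path. Its score is therefore $\Pi S$. Because $q$ does not depend on $\theta$, the pair $(a_t,s_{t+k})$ given $s_t$ has the same score. Marginalizing gives $u_t=\mathbb E[\Pi S\mid s_t,a_t]$, and so

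$$F_{\rm bc}=\mathbb E[u_t\,\Pi S].$$

The $d_t$ are martingale differences and $u_t$ is $\mathcal F_{t+1}$-measurable. Hence $\|S\|^2=kF_{\rm free}$ and $\mathbb E[u_tS]=\mathbb E[u_td_t]$. Since $2\Pi-I$ is an isometry,

$$2F_{\rm bc}=\mathbb E[u_td_t]+\mathbb E[u_t(2\Pi-I)S]\le(1+\sqrt k)\sqrt{F_{\rm bc}F_{\rm free}}.$$

Rearranging proves the bound.

**Sharpness.** Use the delay line with $\ell=1$ and $b\propto(1,r,\dots,r)$, where $r=1/(1+\sqrt k)$. For a constant $\gamma$ chosen below, define instance $\theta$ by

$$a_t\sim\mathcal N(\gamma\theta,1),\qquad v_t=a_t+(1-\gamma)\theta,$$

and let $\theta^\star=0$. The inputs $v_t$ are independent $\mathcal N(\theta,1)$ variables. Given $s_t$, observing $s_{t+1}$ is equivalent to observing $(v_t,c_{t+1})$. Thus $F_{\rm free}=1$ and $F_{\rm bc}=\gamma^2$.

Let $f(s_t,s_{t+k})$ be the linear regression of $v_t$ on the two states at $\theta=0$. By Lemma 1, it is a linear form in $V_t$ and $c_{t+1},\dots,c_{t+k}$, with coefficients that do not depend on $\gamma$. Choose $\gamma$ to be the sum of its coefficients on $V_t$.

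Under instance $\theta$, both $f$ and $a_t$ then have mean $\gamma\theta$. Changing $\theta$ does not change any covariance. Therefore $a_t-f$ is a centered Gaussian of fixed variance, independent of the two states, for every $\theta$. All instances share one IDM, and Assumption 2 holds.

As $\tau\to\infty$, Lemma 1 and (6) give

$$\gamma\to b_0\sum_{j=0}^{k-1}b_j=\frac{1+\sqrt k}2.$$

Hence $F_{\rm bc}/F_{\rm free}\to\kappa_k$. ∎

### A.6 Proof of Theorem 3: Upper Bound

We first convert errors on expert states into rollout error.

**Lemma 2.** *For a Markov policy $\pi$, let $\delta_t=D_{\rm H}^2(\pi(\cdot\mid s_t),\pi^\star(\cdot\mid s_t))$ and $y=\mathbb E\min\{1,\sum_t\delta_t\}$, with the expectation under the expert. Then $L_{\rm traj}(\pi)\le14\sqrt y$.*

*Proof.* Let $x_t=\sqrt{\pi(a_t\mid s_t)/\pi^\star(a_t\mid s_t)}-1$. Then $\mathbb E[x_t\mid\mathcal F_t]=-\delta_t$ and $\mathbb E[x_t^2\mid\mathcal F_t]\le2\delta_t$. The trajectory likelihood ratio is $\Lambda=\prod_t(1+x_t)^2$, and $L_{\rm traj}=\mathbb E(1-\Lambda)_+$.

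We claim that

$$(1-\Lambda)_+\le2\Big|\sum_tx_t\Big|+4\sum_tx_t^2.$$

If some $x_t<-1/2$, the right side exceeds one. Otherwise, the claim follows from $1-\Lambda\le-\log\Lambda$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

Let $I_t=\mathbf 1\{\sum_{j\le t}\delta_j\le1\}$, which is $\mathcal F_t$-measurable. The probability that some $I_t$ vanishes is at most $y$, and $\mathbb E\sum_tI_t\delta_t\le y$. Orthogonality of the martingale differences $I_t(x_t+\delta_t)$ gives

$$\mathbb E\Big|\sum_tI_tx_t\Big|\le y+\sqrt{2y}.$$

Also $\mathbb E\sum_tI_tx_t^2\le2y$. Apply the claim on the event that all $I_t=1$. Since $y\le1$,

$$L_{\rm traj}\le y+2(y+\sqrt{2y})+8y\le14\sqrt y.\qquad∎$$

**Action-free data.** Let $\widehat p\in\mathcal P$ maximize $\sum_{i=1}^N\sum_{t=1}^H\log p(s^i_{t+k}\mid s_t^i)$. For $p\in\mathcal P$ and one demonstration, define

$$\delta_{p,t}=D_{\rm H}^2\big(p(\cdot\mid s_t),p^\star(\cdot\mid s_t)\big),\qquad X_p=\sum_{t=1}^H\delta_{p,t}.$$

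For each residue $j$ modulo $k$, let

$$Z_{p,j}=\prod_{t\le H,\ t\equiv j}\sqrt{\frac{p(s_{t+k}\mid s_t)}{p^\star(s_{t+k}\mid s_t)}}\ e^{\delta_{p,t}}.$$

Given $\mathcal F_t$, the factor at $t$ has mean $(1-\delta_{p,t})e^{\delta_{p,t}}\le1$. All earlier factors in the same product are $\mathcal F_t$-measurable. Thus $\mathbb EZ_{p,j}\le1$.

By independence across demonstrations and the AM–GM inequality,

$$W_p\triangleq\prod_{j=1}^k\Big(\prod_{i=1}^NZ^i_{p,j}\Big)^{1/k}$$

has mean at most one. The choice of $\widehat p$ gives $\sum_iX^i_{\widehat p}\le k\log W_{\widehat p}$. By Jensen's inequality,

$$\mathbb E\sum_iX^i_{\widehat p}\le k\log\mathbb E\sum_{p\in\mathcal P}W_p\le k\log M.\tag{7}$$

Next, let $Y_p=\min\{1,X_p\}$ and $y_p=\mathbb EY_p$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp(Ny_p/2-\sum_iY_p^i)$ has mean at most one. Summing over $p$ and using Jensen's inequality again,

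$$\mathbb E\Big[\frac N2y_{\widehat p}-\sum_iY^i_{\widehat p}\Big]\le\log M.$$

Together with (7), this yields $\mathbb Ey_{\widehat p}\le2(k+1)\log M/N\le4k\log M/N$.

At each state $s$, the policies $\pi_{p,q}$ and $\pi^\star$ are the images of $p(\cdot\mid s)$ and $p^\star(\cdot\mid s)$ under the same kernel $q(\cdot\mid s,\cdot)$. Applying a kernel cannot increase Hellinger distance. Lemma 2 therefore gives

$$\mathbb EL_{\rm traj}(\pi_{\widehat p,q})\le28\sqrt{k\log M/N}.$$

**Labeled data.** Maximize $\sum_{i,t}\log\pi_{p,q}(a^i_t\mid s^i_t)$ instead. Repeat the argument with action probabilities in place of future-state probabilities. The factor at $t$ is now $\mathcal F_{t+1}$-measurable, so a single product over all $t$ suffices. The resulting bound is $28\sqrt{\log M/n}$.

Choose the method with the smaller bound. Since $\max\{n,N/k\}\ge(n+N/k)/2$, $28\sqrt2<40$ and $L_{\rm traj}\le1$, part 1 follows. ∎

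### A.7 Proof of Theorem 3: Lower Bound

**The instances.** Let

$$d=\lfloor\log_2M\rfloor,\qquad\epsilon=\frac14\min\Big\{1,\sqrt{\frac d{n+N/k}}\Big\},\qquad\zeta_\pm=\frac\lambda2(1\pm\epsilon),$$

where $\lambda=1/(2k)$. Let $\alpha_\pm$ and $\nu_\pm$ be the corresponding values in (3).

Instances are indexed by $\theta\in\{+,-\}^d$. Each episode draws a uniform context $i\in\{1,\dots,d\}$, which every state records. It then runs the system of Section 5.2 with $\zeta=\zeta_{\theta_i}$. Let $\mathcal P$ consist of the $k$-step predictors of these $2^d\le M$ instances.

**All instances share one IDM.** Suppose $s_t$ is clear and $t\le k$. A fuse lit after step $t$ cannot cause an alarm by time $t+k$. A shock does, because $t<k+1\le t+k$. Hence $s_{t+k}$ is in alarm exactly when the fuse is lit at step $t$ or the shock occurs.

This event has probability $\lambda+(1-\lambda)\zeta=2\alpha$. It contains the event $a_t=1$, which has probability $\alpha$. Consequently,

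$$q(1\mid s_t,s_{t+k})=\tfrac12\,\mathbf 1\{t\le k,\ s_t\text{ is clear},\ s_{t+k}\text{ is in alarm}\}.$$

The formula also covers all other states $s_t$, where the expert plays $0$. It does not involve $\theta$, so Assumption 3 holds.

**No policy suits both signs.** Fix a policy $\pi$ and a context $i$. Let $w_i$ be the probability that $\pi$ plays $0$ at all steps $1,\dots,k$ when shown only clear states with context $i$. This number does not depend on $\theta$, even if $\pi$ has memory or internal randomness.

The final state is clear exactly when all these actions are $0$, the fuse never lights by itself, and no shock occurs. Under sign $\pm$, the probabilities of this event for $\pi$ and for the expert thus differ by

$$\ell_i^\pm(\pi)=(1-\nu_\pm)^k(1-\zeta_\pm)\,\big|w_i-(1-\alpha_\pm)^k\big|.$$

Every final state is clear or in alarm, so $L_{\rm final}=d^{-1}\sum_i\ell_i^{\theta_i}(\pi)$.

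Since $(1-\lambda)^k\ge1/2$ and $\zeta_\pm\le1/2$, the factor before the absolute value is at least $1/4$. Moreover, $\alpha_+-\alpha_-=(1-\lambda)\lambda\epsilon/2\ge\epsilon/(8k)$. By the mean value theorem,

$$(1-\alpha_-)^k-(1-\alpha_+)^k\ge k(1-\lambda)^{k-1}(\alpha_+-\alpha_-)\ge\epsilon/16.$$

The triangle inequality now gives, for every policy,

$$\ell_i^+(\pi)+\ell_i^-(\pi)\ge\epsilon/64.\tag{8}$$

**The signs are hard to distinguish.** Given the context, an expert demonstration is determined by three independent variables:

- The step at which the fuse is lit, if any. Its law depends only on $\lambda$.
- The shock indicator, which is $\mathrm{Ber}(\zeta_\pm)$.
- A bit that gives the action at the lighting step. It is $\mathrm{Ber}(\alpha_\pm/\lambda)$, and is ignored if the fuse is never lit.

All other actions are $0$. The state sequence depends only on the first two variables.

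We use the inequality $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$. The shock probabilities differ by $\lambda\epsilon$ and lie in $[\lambda/4,1/2]$. Their divergence is therefore at most $8\lambda\epsilon^2=4\epsilon^2/k$. The probabilities $\alpha_\pm/\lambda$ differ by at most $\epsilon/2$ and lie in $[1/2,7/8]$. Their divergence is at most $3\epsilon^2$.

Let $Q_\theta$ be the law of the whole dataset, and let $\theta,\theta'$ differ only in coordinate $i$. Each demonstration has context $i$ with probability $1/d$. The chain rule and data processing give

$$\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\frac{\epsilon^2}{d}\Big(\frac{4(N+n)}k+3n\Big)\le\frac{7\epsilon^2(n+N/k)}d\le\frac7{16}.$$

By Pinsker's inequality, $\mathrm{TV}(Q_\theta,Q_{\theta'})\le1/2$.

**Conclusion.** Integrate (8) against $\min\{Q_\theta,Q_{\theta'}\}$, which has mass at least $1/2$, and over the learner's randomness. This gives

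$$\mathbb E_\theta\,\ell_i^{\theta_i}(\widehat\pi)+\mathbb E_{\theta'}\,\ell_i^{\theta_i'}(\widehat\pi)\ge\epsilon/128.$$

Averaging over $i$ and $\theta$ shows that some instance has $\mathbb EL_{\rm final}\ge\epsilon/256$. Finally, $d\ge(\log M)/2$ implies $\epsilon\ge\rho/(4\sqrt2)$. Therefore

$$\mathbb EL_{\rm final}\ge\frac{\rho}{1024\sqrt2}\ge\frac\rho{1500}.\qquad∎$$
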